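# Stability of the out-in degree Laplacian and of local linear protocols over random bounded-degree digraphs

Claude

*Autonomous unpublished manuscript*

**Abstract:** The out-in degree Laplacian has zero row and column sums on every digraph, but strong connectivity does not make it stable. This paper proves that it is stable on almost every sparse digraph in the following sense. Prescribe bounded in-degrees and out-degrees, all at least two, with mean bounded away from two. A uniformly random digraph with these degrees then has, with high probability, an out-in spectral gap independent of the number $n$ of agents, and reaches average consensus in time $O(\log n)$. Neither lower bound on the degrees can be dropped. The result follows from a spectral theorem for networks of linear agents of finitely many types. Wherever the agents' transfer matrices have joint spectral radius below one, two small matrices determine the edge of the closed-loop spectrum and the eigenvalues beyond it. Consequences for distributed optimization are derived in continuous and discrete time.

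**Key Words:** Multiagent systems; Random digraph; Out-in degree Laplacian; Average consensus; Distributed optimization

## 1 Introduction

Distributed averaging and optimization are well understood on weight-balanced digraphs, where the Laplacian preserves both the consensus states and the sum of the states [2]. On unbalanced digraphs, push-sum methods remove the bias through a division [3]. Surplus methods [4] and push-pull methods [5, 6] stay linear, but the gains guaranteed by their analyses depend on the whole network.

Wang, Wang, Wang and Wang [1] proposed a simpler device: the product $L_1L_2$ of the out-degree and in-degree Laplacians. It needs two exchanges between neighbors and has zero row and column sums. Their Assumption 4 asks that zero be a simple eigenvalue and that all other eigenvalues have positive real parts. They leave average consensus as future work. The assumption can fail. On a directed cycle with $n\ge5$ agents, the eigenvalue $(1-e^{2\pi\mathrm i/n})^2$ has negative real part. It is therefore natural to ask whether failure is typical or exceptional.

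The usual reduction to Laplacian eigenvalues [7] does not answer this, because agents of different degrees have different, noncommuting transfer matrices. For scalar weights on sparse random digraphs, Neri and Metz [8] predicted the spectral edge and outliers by the nonrigorous cavity method. Coste [9] proved an upper bound for the second eigenvalue of the random walk. Bordenave and Collins [10] treated matrix weights on random lifts, whose local structure is deterministic. Bordenave, Chafaï and García-Zelada [11] bounded a spectral radius through convergence of the characteristic polynomial, and [12, 13] carried that method to sparse scalar models. We build on this method.

This paper makes three contributions.

1. For linear agents of finitely many types on a random digraph with prescribed bounded degrees, we locate the spectral edge and the outliers, under a joint spectral radius condition. We prove both that there are no other eigenvalues beyond the edge and that the edge is attained. To our knowledge, neither was known for matrix-valued agents in this model.
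2. We prove Assumption 4 of [1], with a gap independent of $n$, for almost all digraphs with bounded degrees at least two and mean degree bounded away from two. Minimum degree two is also the usual condition for such digraphs to be strongly connected with high probability [14].
3. On these digraphs, the continuous-time algorithm of [1] works for quadratic costs of finitely many curvatures, with sufficiently large gains independent of $n$. A discrete-time variant handles all smooth strongly convex costs.

Section 2 gives the model, and Section 3 proves the spectral theorem. Sections 4 and 5 treat continuous-time and discrete-time dynamics. Section 6 gives examples, and Section 7 concludes.

**Notations:** $1_n$ is the all-ones vector and $\Pi=1_n1_n^T/n$. The spectral radius is $\rho(\cdot)$. "With high probability" (w.h.p.) means with probability tending to one as $n\to\infty$, and $O_P$ denotes a bound in probability. Positive constants $C,c$ do not depend on $n$ and may change from line to line.

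## 2 Problem Formulation

Let $A_{ij}$ be the number of links from agent $j$ to agent $i$. Write $a_i$ for the in-degree, $b_i$ for the out-degree and $m$ for the number of links. Put
$$L_1=\operatorname{diag}(b_i)-A,\qquad L_2=\operatorname{diag}(a_i)-A,\qquad \mathcal L=L_1L_2 .$$
Then $\mathcal L1_n=0$ and $1_n^T\mathcal L=0$. The agents seek the average of their initial states, or the minimizer $x^*$ of a sum $\sum_if_i$ of private costs.

**Assumption 1** *Each agent has a prescribed type $\tau$ from a fixed finite set. The type fixes its degrees $1\le a_\tau,b_\tau\le\Delta$, and the proportion of type $\tau$ tends to $\pi_\tau\ge0$. The digraph is uniform among the simple digraphs with these degrees.*

The proofs use the configuration model. Agent $i$ has $a_i$ in-slots and $b_i$ out-slots, and a uniform bijection matches out-slots to in-slots. The result is simple with probability bounded below, and is then uniform. Statements that hold w.h.p. therefore transfer to Assumption 1.

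An *arc* $e$ is any of the $m^2$ pairs of an out-slot and an in-slot. Let $P_e$ indicate that the pair is matched, and put $\xi_e=P_e-1/m$.

**Definition 1** *A local linear protocol assigns fixed matrices to each type. An agent $i$ of type $\tau$ runs*
$$\dot X_i=F_\tau X_i+G_\tau u_i,\qquad y_i=H_\tau X_i+J_\tau u_i,\qquad u_i=\sum_jA_{ij}y_j,\tag{1}$$
*where $y_i\in\mathbb R^k$ and $J_\tau$ is strictly lower triangular. In discrete time, $\dot X_i$ is replaced by the next state.*

The matrices $J_\tau$ allow several successive exchanges. With degree-based weights and quadratic costs of finitely many curvatures, the methods of [1, 2, 4–6] have this form up to constant inputs.

Let $M$ be the closed-loop matrix, and let $\Phi_\tau(s)=H_\tau(sI-F_\tau)^{-1}G_\tau+J_\tau$. The same letters without subscripts denote block-diagonal matrices over the agents, and $A$ acts as $A\otimes I_k$. Since $JA$ is nilpotent, elimination gives, with $R=(sI-F)^{-1}$,
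$$\begin{aligned}\det(sI-M)&=\det(sI-F)\det(I-\Phi A),\\ (sI-M)^{-1}&=R+RGA(I-\Phi A)^{-1}HR.\end{aligned}\tag{2}$$

Let $n_\tau$ be the number of agents of type $\tau$, and put $\bar d=\sum_\tau\pi_\tau a_\tau$. Then $\nu^n_\tau=n_\tau a_\tau b_\tau/m$ tends to $\nu_\tau=\pi_\tau a_\tau b_\tau/\bar d$. For a word $\omega$ of types, $\Phi_\omega$, $\nu_\omega$ and $\nu^n_\omega$ denote the corresponding products. Define
$$\chi(s)=\det\Big(I-\sum_\tau\nu_\tau\Phi_\tau\Big),\qquad T(s)=\sum_\tau\nu_\tau\Phi_\tau\otimes\overline{\Phi_\tau},$$
$$\rho_2(s)=\rho(T)=\lim_{\ell\to\infty}\Big(\sum_{|\omega|=\ell}\nu_\omega\|\Phi_\omega\|^2\Big)^{1/\ell},\qquad \rho_\infty(s)=\lim_{\ell\to\infty}\max_{|\omega|=\ell}\|\Phi_\omega\|^{1/\ell}.$$
Let $\chi_n$ be $\chi$ with $\nu^n$ in place of $\nu$. Let $\Omega$ consist of the points $s$ that are eigenvalues of no $F_\tau$ and satisfy $\rho_\infty(s)<1$. Put
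$$\Omega_0=\{s\in\Omega:\rho_2(s)<1\}.$$
Both sets are open. The rational function $\chi$ tends to $1$ at infinity, so its zeros are isolated.

**Lemma 1** *Let $K\subset\Omega_0$ be compact. There are $\theta<1$ and numbers $\phi_\omega$ such that, for large $n$,*
$$\phi_\omega\le\theta^{|\omega|},\qquad \sum_{|\omega|=\ell}\nu^n_\omega\phi_\omega^2\le C\theta^{2\ell}.\tag{3}$$
*For each $s\in K$, one operator norm from a fixed finite list satisfies $\|\Phi_\omega(s)\|\le\phi_\omega$ for all $\omega$.*

**Proof** Fix $s\in K$. Since $\rho_\infty(s)<1$, some operator norm has $\|\Phi_\tau(s)\|<1$ for all $\tau$ [15]. Since $\rho_2(s)<1$, some length $\ell$ has $\sum_{|\omega|=\ell}\nu_\omega\|\Phi_\omega(s)\|^2<1$. Both inequalities persist when $\nu$ is replaced by $\nu^n$ and each norm by its supremum over a small disc. These suprema are submultiplicative, which gives (3) on the disc. Cover $K$ by finitely many discs and take maxima. ■

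The next estimate is of the kind used in [9, 16]. We need it for a number of arcs proportional to $m$.

**Lemma 2** *Take $l\le m/2$ distinct arcs with exponents $r_e\ge1$. Suppose that $l_*$ of them share a slot with another, and that $l_1$ of the rest have exponent one. Then*
$$\Big|\mathbb E\prod_e\xi_e^{r_e}\Big|\le2^{l_*}\Big(\frac{1+1/m}{m-l}\Big)^l\big(C_1\sqrt{l/m}\big)^{l_1}\tag{4}$$
*with an absolute constant $C_1$. If $l_*=l_1=0$ and $r=\sum r_e\le\sqrt m$, the expectation is $m^{-l}(1+O(r^2/m))$.*

**Proof** For the arcs other than the $l_1$ special ones, write $\xi_e^{r_e}=c_eP_e+(-1/m)^{r_e}$, where $|c_e|\le1$, and expand. Consider a term that retains $j$ indicators. It vanishes if two of them share a slot. Otherwise, with $v=j+l_1$, their product with the special factors has expectation
$$\sum_{i=0}^{l_1}\binom{l_1}{i}\Big(-\frac1m\Big)^i\frac{(m-v+i)!}{m!}=\frac{(m-v)!}{m!}\,\mathbb E(1-Z/m)^{l_1}.$$
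Here $Z$ is a sum of $m-v+1$ independent standard exponential variables. Bernstein's inequality gives $\mathbb E|1-Z/m|^{l_1}\le(C_1\sqrt{l/m})^{l_1}$. Also $(m-v)!/m!\le(m-l)^{-v}$.

On summing the terms, each nonspecial arc contributes at most $(m-l)^{-1}+m^{-r_e}$. This proves (4). For the last claim, $c_e=1+O(r_e/m)$, so the term retaining all indicators has the stated value. The other terms have relative size $O(l/m)$. ■

## 3 Spectrum of a local linear protocol over a random digraph

**Theorem 1** *Suppose that Assumption 1 holds, and fix a local linear protocol.*

*(i) If $K\subset\Omega_0$ is compact and contains no zero of $\chi$, then w.h.p. $M$ has no eigenvalue in $K$, and $\|(sI-M)^{-1}\|\le n^4$ on $K$.*

*(ii) If a closed disc lies in $\Omega_0$ and $\chi$ has no zero on its boundary, then w.h.p. the disc contains as many eigenvalues of $M$ as zeros of $\chi$, counted with multiplicity.*

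*(iii) If $s_0\in\Omega\cap\partial\Omega_0$ and $\delta>0$, then w.h.p. $M$ has an eigenvalue within distance $\delta$ of $s_0$.*

We will show that $\det(I-\Phi A)$ is close to $\chi_n$ times a zero-free factor generated by cycles. The error is polynomially small, which is essential for (iii).

Add an auxiliary vertex $\star$, with two *spokes* $\star\to i$ and $i\to\star$ for each agent $i$. Attach a variable $x_e$ to each arc and spoke. Take deterministic matrices $U_i$ of size $k\times(k+1)$ and $V_i$ of size $(k+1)\times k$, with entries bounded by $\Delta$. Let $Q(x)=\det(I-B(x))$, where
$$B_{ij}=\Phi_i\sum_{e:j\to i}x_e,\quad B_{i\star}=x_{\star\to i}\Phi_iU_i,\quad B_{\star j}=x_{j\to\star}V_j,\quad B_{\star\star}=0 .$$
Substitute $z\xi_e$ for the arc variables and $m^{-1/2}$ for the spoke variables. With $U,V$ the stacked matrices, this gives
$$q(z,s)=\det\big(I-z\Phi(A-\mathbb EA)-\Phi UV/m\big).$$
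The *standard choice* is $U_i=(a_iI,0)$ and $V_i=(b_iI,0)^T$. It gives $q(1,s)=\det(I-\Phi A)$ and $q(0,s)=\chi_n(s)$. Let $\tilde q$ be the part of $q$ of degree at most $\epsilon_1n$ in $z$, where $\epsilon_1>0$ is chosen below.

A *cycle* $\gamma$ is a directed cycle of arcs, matched or not, through distinct agents. Put $\xi_\gamma=\prod_{e\in\gamma}\xi_e$, and let $\Phi_\gamma$ be the product of the transfer matrices around it. With $\ell_0=\lceil\log^2n\rceil$, define
$$S(z,s)=\sum_{|\gamma|\le\ell_0}\sum_{r\ge1}\frac{(z^{|\gamma|}\xi_\gamma)^r}{r}\operatorname{tr}\Phi_\gamma^r,\qquad D=z\frac{\partial}{\partial z}.$$

Consider a product of at most $p$ factors, each one of $\tilde q,D\tilde q,S,DS$ or a complex conjugate. A *term* selects one monomial in the edge variables from each factor. Its *degree* is the total exponent of its arcs, and its *pattern* is the set of arcs and spokes it uses.

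The exponents of every monomial form a circulation. A monomial of $Q$ passes at most $k+1$ times through each vertex. Hence in-degrees and out-degrees in a pattern are at most $d_0=p(k+1)$.

An agent of total degree at least three in the pattern is a *branch agent*. The pattern splits into *pieces* of two kinds:

- *chains*, whose ends are branch agents or $\star$ and whose interior vertices are neither;
- *free cycles*, which contain no branch agent and avoid $\star$.

Each monomial has a constant exponent along each piece. The sum of these exponents is the *multiplicity* of the piece. A term is *regular* if it has no branch agent, no arc on a chain, and no free cycle of multiplicity one.

**Lemma 3** *Fix $p$ and a compact $K\subset\Omega_0$. There are $\zeta>1$ and $\epsilon_1>0$ such that the following holds uniformly in $U,V$, with each factor evaluated at its own point $|z|\le\zeta$, $s\in K$. The absolute values of the expectations of all terms sum to $O(1)$. Terms that are irregular or have degree above $\ell_0$ contribute $O(n^{-1/2})$.*

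**Proof** We give every term an extra weight $\zeta^{\text{degree}}$. The claim about high degrees then follows from the $O(1)$ bound.

*Step 1: coefficients.* Fix a pattern with $N$ pieces and $l$ arcs. For a chain $c$, let $\phi_c$ be the number in Lemma 1 for the word of its interior agents. For a free cycle, use all its agents and minimize over starting points.

Set the variables outside the pattern to zero, and let $x_c$ be the product of the variables on $c$. Eliminating the interior agents of chains gives
$$Q=\det\Big(I-\sum_{\text{chains}}x_cB_c\Big)\prod_{\text{free cycles}}\det(I-x_c\Phi_c).$$
Each $B_c$ has one nonzero block, of norm at most $C\phi_c$. The first determinant has size $O(N)$, with at most $d_0$ chains entering each block row. Thus $|Q|\le C^N$ when $|x_c|\le1/\phi_c$. By Cauchy's estimate, the coefficient of $\prod x_c^{j_c}$ is at most $C^N\prod\phi_c^{j_c}$ in modulus. There are at most $(k+2)^N$ such monomials.

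The pattern contains at most $2^N$ cycles $\gamma$, and each satisfies
$$|\operatorname{tr}\Phi_\gamma^r|\le k\,\theta^{\max(r-2,0)|\gamma|}\prod_{c\subset\gamma}\phi_c^{\min(r,2)}.$$
Mark a piece by $r_c=1$ if its multiplicity is one, and by $r_c=2$ otherwise. The powers of $z$, the extra weight and the operators $D$ together cost at most $C\zeta^{3\cdot\text{degree}}$. If $\zeta^3\theta<1$, the sums over $r$ converge. The terms with a given marked pattern therefore have total absolute coefficient at most
$$C^{N+1}\zeta^{3d_0l}\prod_c\phi_c^{r_c}.$$

*Step 2: expectations.* Let piece $c$ have $l_c$ arcs and $l'_c$ spokes. Let $l_c^\circ$ count its arcs that touch no branch agent. Only arcs touching branch agents can share slots, and there are at most $2N$ of these.

Choose $\Lambda>1$ and $u_0>0$ with $\Lambda^2\theta^2<1$ and $\Lambda^2\Delta u_0<1$. Take $\zeta$ so close to one that $\zeta^{3d_0}<\Lambda$. Since $l\le p\epsilon_1n$ and $m\ge n$, a small $\epsilon_1$ ensures $u:=C_1\sqrt{l/m}\le u_0$. For small $\epsilon_1$, (4) bounds the contribution of the marked pattern by
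$$C^{N+1}\Lambda^l\prod_cm^{-l_c-r_cl'_c/2}\prod_{r_c=2}\phi_c^2\prod_{r_c=1}u^{l_c^\circ}.\tag{5}$$
We sum the larger expression obtained by replacing $\Lambda$ with $\Lambda^2$, $u$ with $u_0$, and $r_cl_c'$ with $l_c'$. Its constants do not depend on $\epsilon_1$.

*Step 3: counting.* The interior agents of a chain with word $\omega$ of length $\ell$, together with their slots, can be chosen in at most $m^\ell\nu_\omega^n$ ways. If $j\in\{0,1,2\}$ ends of the chain are at branch agents, its power of $m$ is $m^{-\ell-j/2}$. Moreover $l_c^\circ\ge\ell-1$ and $\sum_\tau\nu_\tau^n\le\Delta$.

By (3) and the choice of $\Lambda,u_0$, all chains with specified ends have total weight at most $Cm^{-j/2}$. In the same way, all free cycles have total weight at most $C$. Unordered families of free cycles and of chains from $\star$ to $\star$ thus contribute a factor at most $e^C$.

Suppose there are $v\ge1$ branch agents, carrying $f$ chain ends in total. Then $3v\le f\le2d_0v$. Also $v\le2l$, because every branch agent touches an arc. There are at most $(Cn/v)^v$ choices of these agents and of the slots or spokes used at them. There are at most $2^ff^{f/2}$ ways to join each end to another end or to $\star$. For small $\epsilon_1$, the total is therefore at most
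$$\sum_{1\le v\le2p\epsilon_1n}\Big(\frac{Cn}v\Big)^v\Big(\frac{2d_0v}m\Big)^{3v/2}\le\sum_{1\le v\le2p\epsilon_1n}\Big(\frac{Cv}n\Big)^{v/2}=O(n^{-1/2}).$$

Patterns without branch agents contribute $O(1)$. An irregular one contains either a piece of multiplicity one with an arc, or a chain from $\star$ to $\star$ of multiplicity at least two. In the first case, (5) is smaller than the expression just summed by a factor at most $\Lambda^{-l}u/u_0=O(n^{-1/2})$. In the second case, it is smaller by a factor at most $1/m$. ■

**Lemma 4** *For compact $K\subset\Omega_0$ and any $\epsilon_1>0$, w.h.p. $|q(1,s)-\tilde q(1,s)|\le e^{-cn}$ simultaneously for all $s\in K$ and all allowed $U,V$.*

**Proof** Fix $\zeta>1$ with $\zeta\theta<1$, let $|z|=\zeta$, and write $q=\det(I-Y)$. For every complex $\mu$ and integer $\ell\ge1$,
$$\log|1-\mu|+\operatorname{Re}\sum_{j<2\ell}\mu^j/j\le2\ell|\mu|^{2\ell}.$$
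For $|\mu|\le1$ this is the standard bound on Weierstrass factors. For $|\mu|>1$ it follows term by term. Summing over the eigenvalues of $Y$ and using Schur's inequality gives
$$\log|q|\le\sum_{j<2\ell}|\operatorname{tr}Y^j|+2\ell\|Y^\ell\|_F^2.$$

For fixed $j$, the matrix $Y^j-(z\Phi A)^j$ has bounded rank and norm. The underlying undirected multigraph has $O_P(1)$ cycles of length at most $2\ell$. Hence the traces are $O_P(1)$. Outside $O_P(1)$ block rows, each nonzero block of $(\Phi A)^\ell$ is a single product along a path. Consequently
$$\sup\log|q|\le O_P(1)+C\ell\zeta^{2\ell}\sum_{\text{paths of length }\ell}\phi_{\text{path}}^2,$$
where $C$ does not depend on $\ell$.

By (3), the last sum has expectation at most $Cn\theta^{2\ell}$ for large $n$. Apply Markov's inequality and let $\ell$ be large. This shows that, for every $\delta>0$, w.h.p. $\sup\log|q|\le\delta n$. The coefficient of $z^j$ is then at most $e^{\delta n}\zeta^{-j}$. Take $\delta<\epsilon_1\log\zeta$ and sum over $j>\epsilon_1n$. ■

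**Lemma 5** *On every compact $K\subset\Omega_0$, $\sup_K|S(1,s)|=O_P(1)$ and*
$$\sup_K\big|e^{S(1,s)}\det(I-\Phi A)-\chi_n(s)\big|=O_P(n^{-1/4}).\tag{6}$$

**Proof** Use the standard $U,V$, and put $Z=D\tilde q+\tilde q\,DS$. Consider a monomial of degree at most $\ell_0$ whose support has no branch agent and no arc on a chain. Restricted to that support,
$$Q=Q_\star\prod_\gamma\det(I-x_\gamma\Phi_\gamma)=Q_\star e^{-S},$$
where $Q_\star$ involves only spokes. Since $DQ_\star=0$, the monomial has coefficient zero in $Z$.

After these cancellations, every term of $Z\overline Z$ is irregular or has degree above $\ell_0$. Indeed, adding a second support preserves a branch agent. It also preserves a chain containing an arc, unless it creates a branch agent.

Lemma 3 now gives $\mathbb E|Z|^2=O(n^{-1/2})$ and $\mathbb E|S|^2=O(1)$. Apply it on a compact neighborhood of $K$. The mean-value inequality for holomorphic functions gives the same bounds for the suprema over $s\in K$ and $|z|\le1$.

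Finally, $Z(0,s)=0$ and $\partial_z(e^S\tilde q)=e^SZ/z$. Integrate from $0$ to $1$ and use Lemma 4. ■

**Proof of Theorem 1** Part (ii) and the first claim of (i) follow from (2), (6) and Rouché's theorem.

For the resolvent, change the last column of the standard $U$ to the coordinate vector $e_i\in\mathbb R^{nk}$, and the last row of $V$ to $e_j^T$. The resulting determinant is
$$q^{ij}(1,s)=\det(I-\Phi A)\Big(1-\frac1m\big[(I-\Phi A)^{-1}\Phi\big]_{ji}\Big).$$
Lemma 3 and the mean-value inequality give $\mathbb E\sup_K|\tilde q^{ij}(1,s)|^2\le C$. By a union bound and Lemma 4, w.h.p. $\sup_K|q^{ij}(1,s)|\le2n^{3/2}$ for all $i,j$. By Lemma 5, $1/\det(I-\Phi A)=O_P(1)$ on $K$. Thus $\|(I-\Phi A)^{-1}\Phi\|=O_P(n^{7/2})$. The identity $(I-\Phi A)^{-1}=I+(I-\Phi A)^{-1}\Phi A$ and (2) complete (i).

For (iii), shrink $\delta$ so that the closed disc of radius $\delta$ about $s_0$ has three properties. It lies in $\Omega$. One operator norm gives $\|\Phi_\tau\|\le\theta_0<1$ throughout it. It contains no zero of $\chi$, except possibly $s_0$.

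Choose $s_1\in\Omega_0$ with $|s_1-s_0|<\delta/5$. Let $r_0$ be its distance to the complement of $\Omega_0$, and write $s=s_1+r_0w$. The disc $|w|<1$ lies in $\Omega_0$ and contains no zero of $\chi$. Some $w_c$ with $|w_c|=1$ has $\rho_2=1$. The disc $|w|\le4$ lies within distance $\delta$ of $s_0$.

Set $z=1$, and let a subscript $j$ denote the $j$th Taylor coefficient in $w$. Put
$$\mu_\gamma=m^{-|\gamma|},\qquad \psi_\gamma=\sum_{r\ge1}\frac{\operatorname{tr}\Phi_\gamma^r}r,\qquad \sigma_j^2=\sum_{|\gamma|\le\ell_0}\mu_\gamma|\psi_{\gamma,j}|^2.$$

*Step 1: some $j=j(n)\in[\log n,C\log n]$ has $\sigma_j\ge n^{-o(1)}$.* For $\ell$ of order $\log n$, regard $\Psi(w)=(\psi_\gamma(w))_{|\gamma|=\ell}$ as a vector in the Hilbert space with weights $\mu_\gamma$. A word with $\nu_\omega>0$ is carried by $m^\ell\nu_\omega e^{o(\ell)}$ rooted cycles, uniformly in $\omega$. Hence
$$\sum_{|\gamma|=\ell}\mu_\gamma|\operatorname{tr}\Phi_\gamma|^2\ge e^{-o(\ell)}\operatorname{tr}T^\ell .$$

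At $w_c$ we have $\rho(T)=1$. Inverting the Vandermonde matrix of the distinct eigenvalues of $T$ shows that $\operatorname{tr}T^\ell\ge c$ for at least one of any $k^2$ consecutive values of $\ell$. Moreover,
$$|\psi_\gamma-\operatorname{tr}\Phi_\gamma|\le C\theta_0^\ell\|\Phi_\gamma\|,\qquad \sum_{|\gamma|=\ell}\mu_\gamma\|\Phi_\gamma(w_c)\|^2\le e^{o(\ell)}.$$
For such $\ell$, therefore, $\|\Psi(w_c)\|\ge e^{-o(\ell)}$.

On $|w|=1/2$, Lemma 1 gives $\|\Psi\|\le C\theta^\ell$. On $|w|=2$, we have $\|\Psi\|\le C^\ell$. Thus
$$\|\Psi_j\|\le\min(C\theta^\ell2^j,\ C^\ell2^{-j}).$$
For suitable constants $0<c_1<c_2$, the coefficients with $j\notin[c_1\ell,c_2\ell]$ have exponentially small sum. Some $j$ in that interval must therefore have $\|\Psi_j\|\ge e^{-o(\ell)}$. Take the least admissible $\ell\ge c_1^{-1}\log n$.

*Step 2: for this $j$, $S_j$ does not concentrate.* Let $N_\gamma$ be independent Poisson variables with means $\mu_\gamma$, and define
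$$\widehat S=\sum_{|\gamma|\le\ell_0}(N_\gamma\psi_\gamma-\mu_\gamma\operatorname{tr}\Phi_\gamma).$$
Fix $p$ and $\varrho<1$. We claim that the mixed moments of order at most $p$ of $S,\overline S$, at points of $|w|=\varrho$, agree with those of $\widehat S$ and its conjugate up to $O(n^{-1/2})$.

By the moment-cumulant formula, a moment of $\widehat S$ is a sum over partitions of the factors. Each block receives one cycle $\gamma$, with weight $\mu_\gamma$ and total exponent at least two. By (3), the cycles through a given agent have total weight $O(1/n)$, decaying geometrically in their length. Assignments in which two blocks share an agent thus contribute $O(1/n)$. Degrees above $\ell_0$ are negligible, again by (3).

The remaining assignments are exactly the regular terms of degree at most $\ell_0$ in the moment of $S$, with $\mathbb E\prod\xi_e^{r_e}$ replaced by $m^{-l}$. Lemmas 2 and 3 prove the claim.

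By Cauchy's formula, the moments of $S_j$ and $\widehat S_j$ of order at most $p$ differ by $O(n^{-1/2}\varrho^{-pj})$. This remains true after subtracting $\mathbb E\widehat S_j=O(\varrho^{-j})$. For each $p$, a choice of $\varrho$ close to one makes the error $O(n^{-1/4})$.

The real or imaginary part of $\widehat S_j$ has variance at least $\sigma_j^2/2\ge n^{-o(1)}$. Also $|\psi_{\gamma,j}|\le C4^{-j}\le C/n$, so its standardized cumulants of order at least three tend to zero. By the method of moments, the corresponding part of $S_j$, with the same standardization, tends to a standard normal law. For any deterministic sequence $c_n$, it follows that
$$\mathbb P(|S_j-c_n|\le n^{-1/6})\to0.\tag{7}$$

*Step 3: absence of eigenvalues forces concentration.* Let $\mathcal E$ be the event that $M$ has no eigenvalue within $\delta$ of $s_0$. On $\mathcal E$, (2) expresses $\det(I-\Phi A)$ through $O(n)$ linear factors whose roots have $|w|\ge4$. The $j$th coefficient of its logarithm is therefore at most $Cn4^{-j}=O(n^{-1/3})$.

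Take logarithms in (6) on $|w|\le\varrho$. On $\mathcal E$ we obtain
$$|S_j-(\log\chi_n)_j|\le O(n^{-1/3})+O_P(n^{-1/4}\varrho^{-j}).$$
For $\varrho$ close to one, the right side is w.h.p. below $n^{-1/6}$. By (7), $\mathbb P(\mathcal E)\to0$. ■

**Remark 1** Theorem 1 reduces stability of a large unbalanced network to matrices of sizes $k$ and $k^2$. The mean transfer matrix gives the outliers, and its mean square gives the edge. Nothing is asserted where $\rho_\infty\ge1$.

## 4 Consensus and optimization with continuous-time dynamics

Consider the protocol
$$\dot x=-L_1L_2x.\tag{8}$$
It has one state per agent and no parameter to tune.

**Assumption 2** *For fixed $\Delta$ and $\eta>0$, all prescribed in-degrees and out-degrees lie in $[2,\Delta]$, and $m\ge(2+\eta)n$. The digraph is uniform among the simple digraphs with these degrees.*

**Theorem 2** *There is $g=g(\Delta,\eta)>0$ such that, under Assumption 2, the following holds w.h.p. Zero is a simple eigenvalue of $L_1L_2$, every other eigenvalue has real part greater than $g$, and*
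$$\|e^{-tL_1L_2}-\Pi\|\le n^5e^{-gt}\qquad(t\ge0).\tag{9}$$
*Thus (8) reaches average consensus to relative accuracy $\varepsilon$ in time $O(\log(n/\varepsilon))$.*

**Proof** Take the degree pairs as types. By passing to subsequences, we may assume that their proportions converge. Let $(a,b)$ have the limiting law, so that $\mathbb Ea=\mathbb Eb=\bar d\ge2+\eta$.

An agent broadcasts $y^{(1)}=x$ and $y^{(2)}=ax-u^{(1)}$, and obeys $\dot x=u^{(2)}-by^{(2)}$. This has the form (1), with
$$\Phi_{a,b}(s)=\frac1{s+ab}\begin{pmatrix}b&1\\-s&a\end{pmatrix}.\tag{10}$$
Let $\operatorname{Re}s\ge0$.

*The two radii.* For $s\ne0$, conjugate all these matrices by $\operatorname{diag}(1,\sqrt s)$. This gives
$$Y=\frac1{s+ab}\begin{pmatrix}b&\sqrt s\\-\sqrt s&a\end{pmatrix}.$$
Put $N=|s+ab|^2\ge|s|^2+a^2b^2$ and $\lambda=a^{-2}+b^{-2}$. The matrix $Y^*Y$ has trace $(a^2+b^2+2|s|)/N$ and determinant $1/N$. Hence
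$$N\det(\lambda I-Y^*Y)=N\lambda^2-(a^2+b^2+2|s|)\lambda+1\ge(\lambda|s|-1)^2\ge0 .$$
Since $\lambda^2>1/N$, the number $\lambda$ exceeds the smaller eigenvalue. It is therefore at least the larger one:
$$\|Y\|^2\le a^{-2}+b^{-2}.$$
At $s=0$, conjugation by $\operatorname{diag}(1,\sigma)$ with small $\sigma>0$ gives the same bound. Consequently
$$\rho_\infty(s)\le\frac1{\sqrt2},\qquad \rho_2(s)\le\frac{\mathbb E[a/b+b/a]}{\bar d}<1.\tag{11}$$
The last inequality holds because $a,b\ge2$ and they are not both identically two.

*The outliers.* Let $(a',b')$ be an independent copy of $(a,b)$. Put $P=ab$, $P'=a'b'$ and $v=(ab'+a'b)/2$. From (10),
$$\begin{aligned}\chi(s)&=\frac s{\bar d^2}\Big[s\,\mathbb E\frac a{s+P}\,\mathbb E\frac b{s+P}+\Big(\mathbb E\frac P{s+P}\Big)^2\Big]\\&=\frac s{\bar d^2}\,\mathbb E\frac{vs+PP'}{(s+P)(s+P')}.\end{aligned}\tag{12}$$
We show that the last fraction has positive real part. By symmetry, take $P\le P'$ and $\operatorname{Im}s\ge0$. Since $v\ge\sqrt{PP'}$, we have $PP'/v\le P'$. The argument of the fraction is
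$$\big[\arg(s+PP'/v)-\arg(s+P')\big]-\arg(s+P).$$
Both the bracket and the subtracted angle lie in $[0,\pi/2)$. Hence $\chi(s)/s$ has no zero in the closed right half-plane.

*Conclusion.* Put $R_0=4\Delta^2+1$, so that $\|\mathcal L\|\le R_0-1$. The admissible degree laws form a compact set. There is therefore one $g\in(0,1)$ such that $\{\operatorname{Re}s\ge-g,\ |s|\le R_0\}$ lies in $\Omega_0$ and contains only the simple zero of $\chi$ at the origin.

Apply Theorem 1(ii) to a small disc about the origin, and Theorem 1(i) to the rest of this set. The only eigenvalue of $-\mathcal L$ there is the simple eigenvalue zero, whose spectral projection is $\Pi$. Integrating $e^{ts}(sI+\mathcal L)^{-1}$ around $\{\operatorname{Re}s\le-g,\ |s|\le R_0\}$ gives (9). ■

**Remark 2** Neither lower bound in Assumption 2 can be dropped. Suppose a positive proportion of agents have in-degree one, or a positive proportion have out-degree one. By the standard Poisson limit for short cycles, two such agents form a cycle with probability bounded below. The digraph is then not strongly connected, and averaging is impossible. If every degree equals two, the gap tends to zero, as Section 6 shows.

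The optimization algorithm of [1], which adapts that of [2], is
$$\dot x=-\beta\mathcal Lx-\alpha\nabla f(x)-w,\qquad \dot w=\alpha\beta\mathcal Lx,\qquad 1_n^Tw(0)=0,\tag{13}$$
where $\nabla f(x)=(f_i'(x_i))_i$.

**Theorem 3** *Suppose that Assumptions 1 and 2 hold. Let $f_i(x)=\frac12h_i(x-c_i)^2$, where $h_i>0$ is determined by the type and $c_i$ is arbitrary. Fix $\alpha>0$ and $0<r<\alpha\min(1,\min_\tau h_\tau)$. There is $\beta_0$, independent of $n$, such that for every fixed $\beta\ge\beta_0$, w.h.p. all solutions of (13) satisfy*
$$\|E(t)\|\le n^5e^{-rt}\|E(0)\|,\qquad E=\big(x-x^*1_n,\ w+\alpha\nabla f(x^*1_n)\big).$$

**Proof** The error system has the form (1). Its transfer matrices are (10) with $s$ replaced by
$$\lambda_\tau(s)=\frac{s(s+\alpha h_\tau)}{\beta(s+\alpha)}.$$
Also $\det(sI-F_\tau)=\beta(s+\alpha)(\lambda_\tau+a_\tau b_\tau)$. For $\beta\ge1$ we have $\|M\|\le C\beta$, so it suffices to examine $\operatorname{Re}s\ge-r$, $|s|\le C\beta+1$.

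On this set, $\lambda_\tau=s/\beta+O(1/\beta)$ uniformly. By (11) and compactness, the set lies in $\Omega_0$ for large $\beta$. For small $\lambda_\tau$, (10) gives
$$\chi=\bar d^{-2}\sum_\tau\pi_\tau\lambda_\tau+O(\max_\tau|\lambda_\tau|^2).$$
On $\operatorname{Re}s\ge-r$, both $|\sum\pi_\tau\lambda_\tau|$ and $\max|\lambda_\tau|$ are comparable to $|s|/\beta$. Thus, for a small constant $c$ independent of $\beta$, the only zero with $|s|\le c\beta$ is a simple zero at the origin. For $|s|\ge c\beta$ and large $\beta$, (12) and compactness exclude zeros.

By Theorem 1, w.h.p. $M$ has exactly one eigenvalue with real part at least $-r$. It is zero, and its left eigenvector is the conserved sum of the second component of $E$. This sum vanishes. The contour argument of Theorem 2 gives the bound. ■

## 5 Consensus and optimization with discrete-time dynamics

Put $\epsilon=g/R_0^2$ and $W=(I-\epsilon\mathcal L)^r$ for an integer $r$. Applying $W$ takes $2r$ exchanges, and $W\Pi=\Pi W=\Pi$.

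Let each $f_i$ be $\varpi$-strongly convex with $\vartheta$-Lipschitz gradient, and put $\kappa=\vartheta/\varpi$. We use $W$ in the gradient tracking scheme of [17]:
$$x^+=W(x-y/\vartheta),\qquad y^+=W\big(y+\nabla f(x^+)-\nabla f(x)\big),\tag{14}$$
with $y(0)=\nabla f(x(0))$.

**Theorem 4** *Under Assumption 2, w.h.p.*
$$\|(I-\epsilon\mathcal L)^r-\Pi\|\le n^5(1-\epsilon g)^{r/2}\qquad\text{for all }r\ge0.\tag{15}$$
*On this event, if $r\ge C(\Delta,\eta)\log(n\kappa)$, then (14) converges to the minimizer for all such costs, with factor at most $1-1/(4\kappa)$ per iteration.*

**Proof** On the contour used for (9), $|1+\epsilon s|^2\le1-2\epsilon g+\epsilon^2R_0^2=1-\epsilon g$. Integrating $(1+\epsilon s)^r(sI+\mathcal L)^{-1}$ gives (15).

The condition on $r$ ensures $\delta:=\|W-\Pi\|\le1/(16\kappa)$. Put
$$e=\|\Pi x-x^*1_n\|,\qquad u=\|x-\Pi x\|,\qquad v=\|y-\Pi y\|/\vartheta .$$
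The identity $\Pi y=\Pi\nabla f(x)$ is preserved by (14). Contraction of a centralized gradient step gives $e^+\le(1-1/\kappa)e+u$. Also $u^+\le\delta(u+v)$. Hence $\|x^+-x\|\le2e+3u+v$ and $v^+\le\delta(2e+3u+2v)$.

The Lyapunov function $\mathcal V=e+2u+2v$ therefore satisfies
$$\mathcal V^+\le(1-1/\kappa+4\delta)e+(1+8\delta)u+6\delta v\le\Big(1-\frac1{4\kappa}\Big)\mathcal V.\qquad■$$

**Remark 3** The averaging iteration in (15) needs only $\Delta$ and $\eta$. Its $O(\log n)$ time is optimal in order, since the diameter is at least $\log_\Delta n-1$. Scheme (14) also needs an upper bound on $n$ to choose $r$.

## 6 Examples

*Regular digraphs.* Let all degrees equal $d\ge2$. Apply Theorem 1 to $M=A$, for which $\Phi=1/s$, $\rho_2=d/|s|^2$ and $\chi=1-d/s$. Apart from the simple eigenvalue $d$, the spectrum lies asymptotically in the disc of radius $\sqrt d$, and it approaches every point of the boundary circle.

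Since $\mathcal L=(dI-A)^2$, the least real part of its nontrivial eigenvalues converges in probability to
$$\min_{|\mu|\le\sqrt d}\operatorname{Re}(d-\mu)^2=\begin{cases}d(d-2)/2,&2\le d\le4,\\(d-\sqrt d)^2,&d\ge4.\end{cases}$$
The limits for $d=2,3,4$ are $0$, $3/2$ and $4$.

*An unbalanced family.* Let half of the agents have degrees $(2,3)$ and half $(3,2)$. No agent is balanced. Nevertheless, (11) gives $\rho_2\le13/15$ throughout the closed right half-plane, and Theorem 2 applies.

*Random walks.* For $M=\operatorname{diag}(a_i)^{-1}A$, we have $\Phi_\tau=1/(a_\tau s)$ and $\chi=1-1/s$. Put $r_*=(\mathbb E[b/a]/\bar d)^{1/2}$. If $1/\min_\tau a_\tau<r_*<1$, the second largest eigenvalue modulus converges in probability to $r_*$. The upper bound is due to [9] for degrees at least two, and Theorem 1(iii) shows that it is attained. In the unbalanced family above, $r_*=\sqrt{13/30}$.

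## 7 Conclusion

We have located the spectral edge and the outliers of local linear protocols on random bounded-degree digraphs, in the region where the agents' transfer matrices have joint spectral radius below one. For the out-in degree Laplacian, this proves the stability assumption of [1] with high probability when all degrees are at least two and the mean degree stays above two. Average consensus then takes logarithmic time. Unbounded degrees are not covered, and the sign of the vanishing gap on random 2-regular digraphs is not determined here.
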